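# SHARP SIEVE SIZES AND A HARD-THRESHOLD LIMIT FOR MAXIMUM LIKELIHOOD OVER CLIPPED TRIGONOMETRIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process with intensity $\lambda_0(t)Y(t)$, or a diffusion with drift $\lambda_0(t)a(t,X)$, is observed on $[0,T]$. The function $\lambda_0$ is continuous, positive and periodic. Its period belongs to a known list, which is finite, or bounded and suitably separated. Leśkow maximized the likelihood over trigonometric polynomials of degree $m$ clipped to $[1/m,m]$, with $m$ of order $T^\alpha$, $\alpha<1/4$. We determine how fast $m$ may tend to infinity. Under his mixing and moment conditions the estimator is consistent for $m=o(T)$ in the point process model and for $m=o(T/\log T)$ in the diffusion model. Neither order can be improved. For a Poisson process, $m=o(T)$ is necessary at every such $\lambda_0$. For $a\equiv1$ and $m\sim\kappa T/\log T$, the estimator converges to $\lambda_0\mathbf 1\{\lambda_0>2\sqrt\kappa\}$, provided that $\{\lambda_0=2\sqrt\kappa\}$ is a null set.

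## 1. Introduction

Suppose that we observe on $[0,T]$ one realization of a point process $N$ with stochastic intensity

$$\lambda_0(t)Y(t),\tag{1.1}$$

where $Y\ge0$ is predictable and observable, or one realization of a strong solution of

$$dX(t)=\lambda_0(t)a(t,X)\,dt+dW(t),\tag{1.2}$$

where $a$ is nonanticipative and $W$ is a Wiener process. The error in estimating $\lambda_0$ is measured by

$$\|f\|=\lim_{T\to\infty}T^{-1}\int_0^T|f(t)|\,dt.\tag{1.3}$$

*Consistency* means convergence in probability in this norm.

Let $A_1,A_2,\dots$ be a finite or infinite list of possible periods. Write $\mathcal P_m$ for the real trigonometric polynomials of degree at most $m$ on $\mathbb T=\mathbb R/\mathbb Z$, and put $[x]_\alpha^\beta=\min(\beta,\max(\alpha,x))$. Leśkow [9] proposed to maximize the likelihood over the sieve

$$K_T=\big\{t\mapsto[P(t/A_i)]_{1/m}^{m}:\ P\in\mathcal P_m,\ i\le T\big\},\tag{1.4}$$

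where the integers $m=m_T$ tend to infinity. His consistency theorems for both models take $m$ of order $T^\alpha$ with $0<\alpha<1/4$.

We show that the true limits are $m=o(T)$ in model (1.1) and $m=o(T/\log T)$ in model (1.2), for positive periodic $\lambda_0$ and under a condition on the list stated in Section 2. In the second model with $a\equiv1$ we also describe the failure. If $m\sim\kappa T/\log T$, the estimator recovers $\lambda_0$ where $\lambda_0>2\sqrt\kappa$ and replaces it by zero where $\lambda_0<2\sqrt\kappa$.

The explanation is as follows. A clipped polynomial can have $m$ very narrow spikes in each period. A spike placed where the noise is large adds about $\log(mT)\approx2\log T$ to the log-likelihood. Between such spikes the polynomial is negative, so the signal is lost there. On a fraction $dx$ of the period the gain is $2m\log T\,dx$ and the loss is $\frac12T\lambda_0^2\,dx$. The main work is to prove that no polynomial does better. This takes an entropy bound whose leading term is proportional to the measure of the set where the lower clip is active.

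The method of sieves is due to Grenander [6]; see also Geman and Hwang [5] and, for model (1.1), Karr [8]. General entropy theories were developed by Wong and Shen [15], Birgé and Massart [2] and, for counting processes, van de Geer [13]. Since (1.4) has entropy of order at most $m\log(mT)$ at the relevant scales, arguments of this kind lead to the sufficient condition $m\log T=o(T)$. Theorem 3.1(i) below is proved in this standard way. What is new is that the logarithm can be removed in model (1.1), that it cannot be removed in model (1.2), and the exact limit at the critical size.

Birgé and Massart [1] showed that minimum contrast estimators can be suboptimal on large classes. Other estimators of cyclic intensities with unknown frequencies are studied in [4], [7] and [11]. Our bound on the number of spikes, Lemma 2.2(i), is an integrated form of the Bernstein–Szegő inequality on several intervals, for which see Lukashov [10] and Totik [12]. We include a direct proof.

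Section 2 treats point processes and Section 3 treats diffusions.

## 2. The size of the sieve in point process models

The following two conditions are in force throughout the paper.

**(P.1)** The $A_i$ lie in a compact subinterval of $(0,\infty)$. For every $j$ and every rational $r>0$,
$$\inf\{i|A_i-rA_j|:\ A_i\ne rA_j\}>0.$$

**(P.2)** The function $\lambda_0$ is continuous and strictly positive, and some $A_j$ is a period of it.

Condition (P.1) holds for every finite list. It also holds for some dense lists, such as the rationals in $[1,2]$ ordered by denominator.

We write $\langle f\rangle=T^{-1}\int_0^Tf$. Each $f\in K_T$ comes with a polynomial $P$ and a period $A$, and is identified with $[P]_{1/m}^m$ on $\mathbb T$. The norms $\|\cdot\|_p$ and the measure $|\cdot|$ refer to $\mathbb T$. For $h\ge0$ on $\mathbb T$ we have $\int_0^Th(t/A)\,dt=(T+O(1))\|h\|_1$.

The letters $c,C$ denote positive constants that depend on the model, but not on $T$ or on the small parameters chosen in the proofs. "W.h.p." means with probability tending to one. All results remain valid when $T\to\infty$ along a sequence.

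Up to an additive term, the log-likelihood in model (1.1) is

$$\ell(f)=\int_0^T\log f\,dN-\int_0^TfY\,dt.$$

Its supremum over $K_T$ need not be attained. We call any measurable $\hat\lambda_T\in K_T$ a *maximum likelihood estimator* (MLE) if

$$\ell(\hat\lambda_T)\ge\sup_{K_T}\ell-o_p(T).\tag{2.1}$$

The conditions on $Y$ are those of [9].

**(A.1)** $Y$ is $\varphi$-mixing with $\varphi(s)=O(s^{-2})$.

**(A.2)** $\inf_t\mathrm EY(t)>0$ and $\sup_t\mathrm EY^2(t)<\infty$.

**THEOREM 2.1.** *Assume* (P.1) *and* (P.2), *and let $\hat\lambda_T$ be any MLE.*

(i) *If* (A.1) *and* (A.2) *hold and $m=o(T)$, then $\hat\lambda_T$ is consistent.*

(ii) *If $Y\equiv1$ and $m\ge\kappa T$ for some $\kappa>0$, then there is $\delta>0$ such that $\|\hat\lambda_T-\lambda_0\|>\delta$ w.h.p.*

*Thus, for a Poisson process, the MLE is consistent if and only if $m=o(T)$.*

We prepare the proof with four lemmas.

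**LEMMA 2.2.** *Let $P\in\mathcal P_m$.*

(i) *Let $\alpha<\beta<\gamma$, and let $U$ be the union of those components of $\{P>\beta\}$ that meet $\{P>\gamma\}$. Then either $U=\mathbb T$, or the number of components of $U$ is at most*
$$\frac\pi\theta\,m\big(|U|+|\{P<\alpha\}|\big),\qquad\theta=\arccos\frac{2\beta-\alpha-\gamma}{\gamma-\alpha}.$$

(ii) *For $s>0$, the set of points within distance $s/(4\pi m)$ of $\{|P|>e^s\}$ has measure at most $4|\{|P|>1\}|$.*

*Proof.* Both assertions are trivial for constant $P$ and become weaker as $m$ grows. So let $P$ have degree exactly $m$. Put $\Gamma=\{|P|>1\}$ and

$$u(x)=\frac1\pi\int_0^\pi\log|2(P(x)-\cos\phi)|\,d\phi=\operatorname{arccosh}\max(1,|P(x)|).$$

Let $p_y(x)=\pi^{-1}\sum_{k\in\mathbb Z}y/((x+k)^2+y^2)$ be the Poisson kernel of $\mathbb T$, and let $p_0$ be the unit mass at zero. If $x_j+iy_j$, $1\le j\le2m$, are the complex zeros of $P-\cos\phi$ modulo 1, then

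$$\log|P(x)-\cos\phi|=\text{const}+\sum_j\log\big|1-e^{2\pi i(x-x_j)-2\pi|y_j|}\big|.$$

Convolution with $p_y$ replaces $|y_j|$ by $|y_j|+y$. Moreover, $\partial_y\log|1-e^{2\pi ix-2\pi y}|=\pi(p_y(x)-1)$. Averaging over $\phi$ gives

$$p_y*u(x)-u(x)=\pi\int_0^y\big(p_t*\nu(x)-2m\big)\,dt,\qquad\nu=\frac1\pi\int_0^\pi\sum_jp_{|y_j|}(\cdot-x_j)\,d\phi.\tag{2.2}$$

Here $\nu$ is a positive measure of mass $2m$.

Outside $\Gamma$ we have $u=0$, so the left side of (2.2) is nonnegative. As $t\to0$, $p_t*\nu$ converges a.e. to the density of the absolutely continuous part of $\nu$, by Fatou's theorem. This density is therefore at least $2m$ a.e. outside $\Gamma$. Hence

$$\nu=2m\mathbf 1_{\Gamma^c}\,dx+\nu',\qquad\nu'\ge0,\qquad\nu'(\mathbb T)=2m|\Gamma|.\tag{2.3}$$

(i) After an affine change of $P$ we have $(\alpha,\beta,\gamma)=(-1,\cos\theta,1)$. Suppose that $U\neq\mathbb T$ has $k$ components. On each of them $P$ takes every value $\cos\phi$, $0<\phi<\theta$, at least twice. By (2.3),

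$$2k\theta/\pi\le\nu(U)\le2m|U\cup\Gamma|=2m\big(|U|+|\{P<-1\}|\big).$$

(ii) Let $y=s/(4\pi m)$. If $|P(x)|>e^s$, then $u(x)>s$, and (2.2) gives $p_y*u(x)\ge s/2$. A shift by at most $y$ changes $p_y$ by a factor of at most 3. So $p_y*u\ge s/6$ on the set in question. On the other hand, (2.2) and (2.3) give

$$\int_{\Gamma^c}p_y*u\le\pi y\,\nu'(\mathbb T)=s|\Gamma|/2.$$

The part of the set outside $\Gamma$ thus has measure at most $3|\Gamma|$. ∎

**LEMMA 2.3.** *Assume* (A.1) *and* (A.2).

(i) *There are deterministic functions $y_T$, with $c\le y_T\le C$ for large $T$, such that w.h.p.*
$$\Big|\int_0^Th(t/A_i)\lambda_0(Y-y_T)\,dt\Big|\le T^{0.95}$$
*for all $i\le T$ and all measurable $h:\mathbb T\to[-1,1]$. In particular, $\langle Y\rangle\le C$ w.h.p.*

(ii) *If $m\le T$ and $\varepsilon>0$, then w.h.p. $\langle|f-\lambda_0|Y\rangle\ge c\langle|f-\lambda_0|\rangle-\varepsilon$ for all $f\in K_T$.*

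*Proof.* Put $Y^*=Y\wedge T^{1/10}$ and $y_T=\mathrm EY^*$. By (A.2), $\mathrm E(Y-Y^*)\le CT^{-1/10}$, which gives the bounds on $y_T$.

Fix a bounded measurable function $w$. For $A=A_i$ and $x\in[0,1)$, let $S_A(x)$ be the sum of $w(Y^*-y_T)$ over the times $A(x+k)\in[0,T]$, $k\in\mathbb Z$. Since $\sum_{k\ge1}\varphi(kA)\le C$, the Doob martingale of this sum has $O(T)$ increments, each bounded by $O(T^{1/10})$. Azuma's inequality gives

$$\Pr\{|S_A(x)|>T^{2/3}\}\le2\exp(-cT^{2/15}).$$

Also $|S_A|=O(T^{11/10})$. Apply Markov's inequality to $\sum_{i\le T}\int_0^1(|S_{A_i}|-T^{2/3})_+\,dx$. It shows that w.h.p., for all $i\le T$ and all bounded $h$,

$$\Big|\int_0^Th(t/A_i)\,w\,(Y^*-y_T)\,dt\Big|\le CT^{2/3}\|h\|_1+T^{-1}\|h\|_\infty.\tag{2.4}$$

Assertion (i) follows with $w=\lambda_0$, because $\int_0^T(Y-Y^*)=O_p(T^{0.9})$.

For (ii), approximate $\lambda_0$ uniformly by a function $\tilde\lambda$ with finitely many values $v$. Apply (2.4) with $w=\mathbf 1\{\tilde\lambda=v\}$ and $h=|f-v|$, and sum over $v$. Since $Y\ge Y^*$,

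$$\langle|f-\tilde\lambda|Y\rangle\ge c\langle|f-\tilde\lambda|\rangle-O(T^{-1/3})(1+\|f\|_1).$$

It remains to use $\|f\|_1\le C(1+\langle|f-\lambda_0|\rangle)$ and $\langle Y\rangle\le C$. ∎

**LEMMA 2.4.** *Let $g$ be bounded and measurable with period $A_j$. There is $\delta_0>0$ such that the following holds for large $T$. If $f\in K_T$ has period $A=A_i$, $i\le T$, and*
$$\min(\|f-g\|,\langle|f-g|\rangle)<\delta_0,$$
*then $g$ is a.e. $A$-periodic. Consequently $\|f-g\|\le2\langle|f-g|\rangle$.*

*Proof.* We may assume that $g$ is not a.e. constant. Then $\rho(s)=\|g(\cdot+s)-g\|$ is continuous and periodic, and its zero set is a lattice $p\mathbb Z$ containing $A_j$. For integers $0\le l\le T/(2A)$, the periodicity of $f$ gives $\rho(lA)\le C\delta_0$.

Suppose that $d=\operatorname{dist}(A,p\mathbb Z)>0$. Then $d\ge c/T$ by (P.1). For $l=\lfloor\min(p/(2d),T/(2A))\rfloor$ we get $\operatorname{dist}(lA,p\mathbb Z)=ld\ge c$. Hence $\rho(lA)$ is bounded below by a positive constant, which is impossible for small $\delta_0$. ∎

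Let $N_A$, $\Lambda_A$ and $\mu_A$ be the images of the measures $dN$, $\lambda_0Y\,dt$ and $\lambda_0y_T\,dt$ on $[0,T]$ under $t\mapsto t/A$ mod 1. The density of $\mu_A$ lies between $cT$ and $CT$.

For fixed $\eta\in(0,1)$, let $D$ be the power of two in $(\eta^2T/2,\eta^2T]$, and divide $\mathbb T$ into $D$ equal *cells*. For each power of two $J\le D$, partition the cells into *$J$-blocks* of $J$ consecutive cells.

**LEMMA 2.5.** *Assume* (A.1) *and* (A.2). *W.h.p., for all $A=A_i$ with $i\le T$, all $J$, all unions $V$ of $J$-blocks and all finite unions $U$ of arcs,*

$$|(N_A-\mu_A)(U\cap V)|\le C\eta T\big(|V|+(2/e)^J\big)+C\eta^{-2}\,\#\partial U+3T^{0.95}.$$

*Proof.* Fix $A$ and $J$. Let $\sigma$ vanish outside $V$ and equal $+1$ or $-1$ on each cell of $V$. The exponential supermartingale of $N$ and the bound $e^x-1-x\le x^2$, $|x|\le1$, give

$$\mathrm E\exp\Big(\eta\int\sigma\,d(N_A-\Lambda_A)-\eta^2\Lambda_A(V)-D|V|\Big)\le e^{-D|V|}.$$

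The sum of the right sides over all $V$ and $\sigma$ is $(1+(2/e)^J)^{D/J}\le\exp(D(2/e)^J)$. So, with probability at least $1-T^{-2}$, every $V$ satisfies

$$\eta\sum_{\text{cells }I\subset V}|(N_A-\Lambda_A)(I)|\le\eta^2\Lambda_A(V)+D|V|+D(2/e)^J+2\log T.$$

There are $O(T\log T)$ pairs $(A,J)$, so this holds w.h.p. for all of them. By Lemma 2.3(i), $\Lambda_A-\mu_A$ has total variation at most $T^{0.95}$.

Finally, at most $\#\partial U$ cells meet both $U$ and its complement. For each such cell,
$$|(N_A-\mu_A)(U\cap I)|\le|(N_A-\mu_A)(I)|+\mu_A(I),$$
and $\mu_A(I)\le C\eta^{-2}$. ∎

*Proof of Theorem 2.1(i).* Fix a small $\delta>0$. Choose $s_0\ge2$ with $e^{-s_0/2}\le\delta^2$, and put $\eta=\delta^2/s_0$. We work on the events of Lemmas 2.3 and 2.5, with $T$ large.

Let $f=[P]_{1/m}^m\in K_T$, and let $g$ be $P$ clipped to $[e^{-s_0},e^{s_0}]$. Then

$$\int_0^T\log(f/g)\,dN=\int_{s_0}^{\log m}\big(N_A\{P>e^s\}-N_A\{P<e^{-s}\}\big)\,ds.\tag{2.5}$$

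We show that the second term pays for any excess in the first.

Put $v_\pm(s)=|\{\pm P>e^s\}|$ and $v=v_++v_-$. Given $s\in[s_0,\log m]$, take $J\in(s/2,s]$, and let $V$ be the union of the $J$-blocks that meet $\{|P|>e^s\}$. Since $m=o(T)$, a block has length at most $s/(8\pi m)$. Lemma 2.2(ii), applied to $e^{-s/2}P$, gives $|V|\le4v(s/2)$.

Let $U_\pm$ be the sets of Lemma 2.2(i) for $\pm P$ and the levels $(-e^s,e^s/2,e^s)$. Here $\theta=\pi/3$, so $\#\partial U_\pm\le6m\,v(s/2)$. Moreover, $|U_+|\le v_+(s/2)$ and

$$\{P>e^s\}\subset U_+\cap V,\qquad\{P<-e^s\}\subset U_-\cap V\subset\{P<e^{-s}\}.$$

By Lemma 2.5 and $m\le\eta^3T$, the integrand in (2.5) is at most

$$CTv_+(s/2)-cTv_-(s)+C\eta T\big(v_-(s/2)+(2/e)^{s/2}\big)+6T^{0.95}.$$

Now $v_+(s/2)\le e^{-s/2}\|f\|_1$, and

$$\int_{s_0}^{\log m}v_-(s/2)\,ds\le s_0+2\int_{s_0}^{\log m}v_-(s)\,ds.$$

For small $\eta$ the last integral is absorbed by the term $-cTv_-(s)$. Hence (2.5) is at most $C\delta^2T(1+\|f\|_1)$.

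Next, $\log g=-s_0+\int_{-s_0}^{s_0}\mathbf 1\{P>e^s\}\,ds$, and each of these level sets has at most $2m$ boundary points. Lemma 2.5 with $V=\mathbb T$ and Lemma 2.3(i) give $\int_0^T\log g\,(dN-\lambda_0Y\,dt)\le Cs_0\eta T$. Thus, for all $f\in K_T$,

$$T^{-1}\ell(f)\le\langle(\lambda_0\log g-f)Y\rangle+C\delta^2(1+\|f\|_1).\tag{2.6}$$

A fixed positive trigonometric polynomial with the true period, uniformly close to $\lambda_0$, lies in $K_T$ for large $T$. The martingale part of its log-likelihood has variance $O(T)$. Therefore, w.h.p.,

$$T^{-1}\ell(\hat\lambda_T)\ge\langle(\lambda_0\log\lambda_0-\lambda_0)Y\rangle-\delta^2.\tag{2.7}$$

For $x,\lambda>0$ and $\delta\le1/2$ we have

$$\lambda\log(\lambda/x)-\lambda+x\ge(\sqrt x-\sqrt\lambda)^2\ge\delta|x-\lambda|-2\lambda\delta^2.$$

Take $f=\hat\lambda_T$ and $x=f+e^{-s_0}\ge g$. Then (2.6) and (2.7) yield

$$\langle|f-\lambda_0|Y\rangle\le C\delta\big(1+\langle|f-\lambda_0|\rangle\big).$$

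By Lemma 2.3(ii), $\langle|f-\lambda_0|\rangle\le C\delta$ w.h.p. Since $\delta$ is arbitrarily small, Lemma 2.4 gives consistency. ∎

*Proof of Theorem 2.1(ii).* Constants may now depend on $\kappa$. Put $B=1+\max\lambda_0$, so that $N(T)\le BT$ w.h.p. It suffices to treat two cases separately.

*Case $m\ge BT$.* Let $x_j$ be the atoms of $N_{A_1}$. W.h.p. the polynomials $m-b\prod_j\sin^2\pi(x-x_j)$ belong to $\mathcal P_m$. Letting $b\to\infty$ gives $\sup\ell\ge N(T)\log m-T/m$. But $\ell(f)\le N(T)\log m-T\langle f\rangle$ on $K_T$. Hence $\|\hat\lambda_T\|\to0$ in probability.

*Case $\kappa T\le m\le BT$.* We show that every $f$ close to $\lambda_0$ can be improved by a multiple of $T$. Let $r=\lfloor\kappa T\rfloor$. The Fejér polynomials

$$\psi_j(x)=\Big(\frac{\sin\pi r(x-j/r)}{r\sin\pi(x-j/r)}\Big)^2,\qquad1\le j\le r,$$

belong to $\mathcal P_m$ and sum to 1. For a given period $A$ put

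$$\xi_j=\int_0^T\psi_j(t/A)\,(\lambda_0^{-1}dN-dt),\qquad\Xi=\sum_j(\xi_j)_+.$$

Each $\xi_j$ is centred, with variance at least $c$ and fourth moment at most $C$. Hölder's inequality gives $\mathrm E\Xi\ge cT$.

Adding or moving one point changes $\Xi$ by at most $2/\min\lambda_0$. Condition on $N(T)$ and apply the bounded differences inequality [3]. The conditional mean is a Lipschitz function of the Poisson variable $N(T)$, so $\Pr\{|\Xi-\mathrm E\Xi|>T^{2/3}\}=o(1/T)$. Thus w.h.p., for every $A=A_i$ with $i\le T$, the polynomial $Q=\sum_{\xi_j>0}\psi_j$ satisfies

$$0\le Q\le1,\qquad\int_0^TQ(t/A)\,(\lambda_0^{-1}dN-dt)\ge cT.\tag{2.8}$$

Fix a small $\varepsilon>0$, and let $f=[P]_{1/m}^m\in K_T$ satisfy $\|f-\lambda_0\|\le\varepsilon^4$. By Lemma 2.4, $\lambda_0$ has the period $A$ of $f$ and can be viewed on $\mathbb T$. Since the periods are bounded, only finitely many functions on $\mathbb T$ arise in this way. So for large $T$ there is $P_0\in\mathcal P_m$ with $|P_0-\lambda_0|\le\varepsilon/4$, and

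$$|\{|P-P_0|>\varepsilon/2\}|\le|\{|f-\lambda_0|>\varepsilon/4\}|\le4\varepsilon^3.$$

Apply Lemma 2.2(i) to $\pm(P-P_0)$ with the levels $(-\varepsilon,\varepsilon/2,\varepsilon)$. It covers $\{|P-P_0|>\varepsilon\}$ by a set $U$ with $|U|\le4\varepsilon^3$ and $\#\partial U\le48m\varepsilon^3$. Lemma 2.5 with $\eta=\varepsilon$ and $V=\mathbb T$ gives $N_A(U)\le C\varepsilon T$.

Let $f_1=[P+\varepsilon Q]_{1/m}^m$. Everywhere $f\le f_1\le f+\varepsilon Q$. Outside $U$ neither clip is active, and $\log(f_1/f)\ge\varepsilon Q/\lambda_0-C\varepsilon^2$. By (2.8),

$$\ell(f_1)-\ell(f)\ge(c\varepsilon-C\varepsilon^2)T.$$

This holds w.h.p. for all such $f$ simultaneously. For small $\varepsilon$, (2.1) gives the assertion with $\delta=\varepsilon^4$. ∎

*Remark 2.6.* In [9] the sets (1.4) are said to be compact and to satisfy $|f'|\le mf$. The functions $[b\sin2\pi x]_{1/m}^m$, $b\to\infty$, show that neither property holds, and we have used neither. Imposing the derivative bound would give a different sieve, which is not considered here. The statements in [9] also do not impose (P.1) or (P.2). The separation in (P.1) enters our proofs only through Lemma 2.4.

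## 3. The size of the sieve in diffusion models

In model (1.2) the MLE is defined by (2.1) with

$$\ell(f)=\int_0^Tfa\,dX-\frac12\int_0^Tf^2a^2\,dt.$$

We again use the conditions of [9].

**(B.1)** $a(t,X)$ is $\varphi$-mixing with $\varphi(s)=O(s^{-2})$.

**(B.2)** $\inf_t\mathrm Ea^2(t,X)>0$ and $\sup_t\mathrm Ea^4(t,X)<\infty$.

Both hold when $a\equiv1$.

**THEOREM 3.1.** *Assume* (P.1) *and* (P.2). *Let $\hat\lambda_T$ be any MLE, and let $(m\log T)/T\to\kappa\in[0,\infty]$.*

(i) *If $\kappa=0$ and* (B.1), (B.2) *hold, then $\hat\lambda_T$ is consistent.*

(ii) *If $0<\kappa<\infty$, $a\equiv1$ and $\{\lambda_0=2\sqrt\kappa\}$ has measure zero, then*
$$\big\|\hat\lambda_T-\lambda_0\mathbf 1\{\lambda_0>2\sqrt\kappa\}\big\|\to0\quad\textit{in probability}.$$

(iii) *If $\kappa=\infty$ and $a\equiv1$, then $|\{\hat\lambda_T=1/m\}|\to1$ in probability.*

Put

$$n=mT,\qquad\tau=\tau_T=\sqrt{2m\log(mT)/T}.$$

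In all three cases $\tau\to\tau_\infty=2\sqrt\kappa$. The process $Y=a^2$ satisfies (A.1) and (A.2), so Lemma 2.3 applies to it.

Let $Z(t)=\int_0^ta\,dW$ and $M(f)=\int_0^Tf\,dZ$. For $f$ of bounded variation we use the pathwise Stieltjes integral. Up to a term independent of $f$, the quantity $2\ell(f)/T$ equals

$$G(f)=2M(f)/T-\langle(f-\lambda_0)^2Y\rangle.$$

We use one standard entropy bound. For fixed $0\le\alpha<\beta$, the functions $[P]_\alpha^\beta$, $P\in\mathcal P_m$, form a VC-subgraph class of index $O(m)$. Hence every subclass bounded pointwise by a function $\Phi$ contains a $\delta$-net in $L^2(\mathbb T)$ of log-cardinality at most

$$C_1m\log(2+\|\Phi\|_2/\delta),\tag{3.1}$$

with an absolute constant $C_1$ ([14], Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

**LEMMA 3.2.** *Under* (B.2), *$M(f)=o_p(1)$ uniformly over the functions $f$ on $[0,T]$ that have total variation at most $n^3$ and satisfy $\int_0^T|f|\le n^{-20}$.*

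*Proof.* Divide $[0,T]$ into equal intervals of length $\rho\asymp n^{-17}$. Let $\omega$ be the largest oscillation of $Z$ on one of them. The Burkholder–Davis–Gundy inequality gives $\mathrm E\omega^4\le CT\rho\le Cn^{-16}$. Integration by parts on each interval gives

$$|M(f)|\le\omega\Big(\rho^{-1}\int_0^T|f|+2n^3\Big)=O_p(n^{-1}).\qquad∎$$

Elements of $K_T$ have variation $O(m^2T)=o(n^3)$ on $[0,T]$, so the variation condition holds in each application below.

The next lemma replaces the constant in (3.1) by the one that determines the threshold.

**LEMMA 3.3.** *Given $R,\delta>0$ and $\varepsilon\in(0,1)$, there is $h_0$ with the following property. For all $h\ge h_0$, $m\ge1$ and $\alpha,z\in[0,1]$, the class*

$$\big\{f=[P]_\alpha^h:\ P\in\mathcal P_m,\ \|f\|_2\le R,\ |\{f=\alpha\}|\le z\big\}$$

*contains a $\delta$-net in $L^2(\mathbb T)$ of log-cardinality at most $(2z+\varepsilon)m\log h$.*

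*Proof.* Here $C$ depends only on $R$. Fix an integer $q>\max(2,8C_1/\varepsilon)$ and put $b=h^{1/q}$. For $1\le j<q$, let $U_j$ be the set of Lemma 2.2(i) for the levels $(0,b^j,b^{j+1})$. Then

$$\{P>b^{j+1}\}\subset U_j\subset\{P>b^j\},\qquad|U_j|\le R^2b^{-2j}.$$

We have $\theta=\arccos(2/b-1)\to\pi$ as $h\to\infty$, and $|\{P<0\}|\le z$. So for large $h$ each $U_j$ has at most $k=(z+\varepsilon/4)m$ components.

For $0\le j<q$, divide $\mathbb T$ into $\lceil mb^{2j}\rceil$ equal cells of level $j$. Put $V_0=\mathbb T$. For $j\ge1$, let $V_j$ be the union of the cells of level $j$ that meet $U_j$. It consists of at most $Cm$ cells, which form at most $k$ runs.

We count the possible sets $V_j$ when $V_{j-1}$ is given. The first cell of each run meets $V_{j-1}$, so it is one of at most $Cmb^2$ cells. The number of choices for the first cells is at most

$$\sum_{l\le k}\frac{(Cmb^2)^l}{l!}\le b^{2k}e^{Cm}.$$

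The lengths of the runs have sum at most $Cm$ and can be chosen in at most $2^{Cm}$ ways. In total there are at most $h^{2k}e^{Cqm}$ sequences $(V_j)$.

For a given sequence, all corresponding $f$ are bounded by

$$\Phi=b^2\sum_{j=0}^{q-1}b^j\mathbf 1_{V_j},\qquad\|\Phi\|_2\le Cqb^2.$$

Apply (3.1) to each sequence. The resulting net has log-cardinality at most

$$2k\log h+Cqm+C_1m\log(2+Cqh^{2/q}/\delta).$$

By the choice of $q$, this is at most $(2z+\varepsilon)m\log h$ for large $h$. ∎

Recall that $B=1+\max\lambda_0$. For $f\in K_T$ write

$$g_f=(f-B)_+,\qquad z_f=|\{f=1/m\}|.$$

From now on $h=m/\tau$. Thus $h^2=n/(2\log n)\to\infty$.

**LEMMA 3.4.** *Let $a\equiv1$ and $\kappa>0$. Then $M(f\wedge B)=o_p(T\tau^2)$ uniformly over $K_T$. For each fixed $R$, uniformly over $f\in K_T$ with $\|f\|_2\le R\tau$,*

$$M(g_f)\le T\tau\sqrt{z_f}\,\|g_f\|_2+o_p(T\tau^2).$$

*Proof.* For a fixed period, $M$ is a centred Gaussian process with variance $(T+O(1))\|\cdot\|_2^2$. Fix a small $\delta>0$ with $1/\delta$ an integer. Dudley's entropy bound [14] and (3.1) give

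$$\mathrm E\sup_f|M(f\wedge B)|\le C\sqrt{mT}=o(T\tau^2).$$

They also give, for large $T$,

$$\mathrm E\sup_{\|f-f_1\|_2\le\delta\tau}|M(g_f)-M(g_{f_1})|\le C\sqrt{mT}\int_0^{\delta\tau}\sqrt{\log(2+m/x)}\,dx\le C\delta T\tau^2.$$

By Gaussian concentration [3], either supremum exceeds its mean by $\delta T\tau^2$ with probability exponentially small in $T$. We can therefore take a union bound over the periods. This proves the first assertion.

For each $z\in\{\delta,2\delta,\dots,1\}$, apply Lemma 3.3 with $\varepsilon=\delta$ to the functions $f/\tau$. The class $\{\|f\|_2\le R\tau,\ z_f\le z\}$ has a $\delta\tau$-net of log-cardinality at most

$$(2z+\delta)m\log h\le(z+\delta)T\tau^2/2.$$

By the Gaussian tail bound, w.h.p. every element $f_1$ of this net, with every period, satisfies

$$M(g_{f_1})\le T\tau\sqrt{z+2\delta}\,\|g_{f_1}\|_2.$$

Choosing $z\in[z_f,z_f+\delta]$, we obtain

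$$M(g_f)\le T\tau\sqrt{z_f+3\delta}\,(\|g_f\|_2+\delta\tau)+C\delta T\tau^2.$$

Since $\|g_f\|_2\le R\tau$ and $\delta$ is arbitrarily small, the lemma follows. ∎

We now construct polynomials that attain this bound.

**LEMMA 3.5.** *If $a\equiv1$ and $\kappa>0$, then*

$$\sup_{K_T}G\ge\langle(\tau^2-\lambda_0^2)_+\rangle-o_p(\tau^2).$$

*Proof.* We use the true period and view $\lambda_0$ on $\mathbb T$. Fix $\varepsilon\in(0,1)$ and a nonconstant positive trigonometric polynomial $P_0$ with $|P_0-\lambda_0|\le\varepsilon$. Put $S=\{P_0<\tau_\infty\}$. Let $S'\subset S$ be a finite union of closed arcs with $|S\setminus S'|\le\varepsilon$.

If $\tau_\infty<\infty$, put $H=1+\gamma(\tau_\infty-P_0)$, where $\gamma>0$ is so small that $H>0$. If $\tau_\infty=\infty$, put $H=2$. Let $r=\lfloor\sqrt m\rfloor$ and $k=m-r\deg H$, so that $k\sim m$.

*Construction.* Divide $\mathbb T$ into $k$ equal cells and put $w=\tau^2/m^3$. In each cell contained in $S'$, place $L=\lfloor1/(kw)\rfloor\sim h^2$ disjoint arcs of length $w$. Let $(\alpha_j,\beta_j)$ be the one whose indicator has the largest value of $M$. In each other cell, let $\alpha_j=\beta_j$ be the midpoint. Let $I$ be the union of the selected arcs, and define

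$$\Pi(x)=\prod_{j=1}^k4\sin\pi(x-\alpha_j)\sin\pi(x-\beta_j),\qquad f=[P_0-H^r\Pi]_{1/m}^m.$$

The polynomial $\Pi$ belongs to $\mathcal P_k$ and is negative exactly on $I$. For large $T$ we have $f\in K_T$.

*Shape of $f$.* The function $\psi(x)=\log\max(|2\sin\pi x|,n^{-30})$ has variation $O(\log n)$ and integral $O(n^{-30})$ on $\mathbb T$. There is one $\alpha_j$ in each cell. Comparison with the integral therefore gives $\sum_j\psi(x-\alpha_j)=O(\log n)$, uniformly in $x$ and in the selection. The same holds for the $\beta_j$. Hence $|\Pi|\le n^C$ everywhere, and $|\Pi|\ge n^{-C}$ outside a set $I_0$ of measure at most $4mn^{-30}$.

Since $\kappa>0$, we have $\log n=O(\log m)=o(r)$. Thus $H^r$ exceeds every fixed power of $n$ on $S'$. At each point where $P_0>\tau_\infty$, it is eventually smaller than every fixed negative power of $n$. It follows that, whatever the selection:

- for large $T$, $f=m$ on $I\setminus I_0$;
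- for large $T$, $0\le f\le P_0\le B$ outside $I$;
- $f\to P_0$ at all but finitely many points outside $S$, uniformly in the selection.

Since $m^2|I|=(|S'|+o(1))\tau^2$, we obtain

$$\langle(f-\lambda_0)^2\rangle\le|S'|\tau^2+\int_S\lambda_0^2+\varepsilon^2+o(\tau^2).\tag{3.2}$$

*Value of $M(f)$.* The function $g_f-(m-B)\mathbf 1_I$ is bounded by $m$ and vanishes outside $I_0$. Lemmas 3.2 and 3.4 give

$$M(f)=(m-B)M(\mathbf 1_I)+o_p(T\tau^2).$$

Now $M(\mathbf 1_I)$ is a sum of $(|S'|+o(1))m$ independent terms. Each is the maximum of $L$ independent centred Gaussian variables with variances $(T+O(1))w$. Such a maximum has mean $(1+o(1))\sqrt{2Tw\log L}$ and variance at most $2Tw$. We have $\log L\sim\log n$ and

$$m^2\sqrt{2Tw\log n}=T\tau^2,\qquad m\sqrt{mTw}=\tau\sqrt T=o(T\tau^2).$$

Hence $M(f)=(|S'|+o_p(1))T\tau^2$. Together with (3.2), this gives

$$G(f)\ge|S'|\tau^2-\int_S\lambda_0^2-\varepsilon^2-o_p(\tau^2)\ge\langle(\tau^2-\lambda_0^2)_+\rangle-C\varepsilon\tau^2-o_p(\tau^2),$$

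where $C$ may depend on $\kappa$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* We first derive a bound valid in all three cases. For each period, take an $n^{-22}$-net in $L^2(\mathbb T)$ of the corresponding part of $K_T$. By (3.1), the union of these nets has log-cardinality at most $Cm\log n$.

For fixed $f$, the exponential martingale inequality gives

$$\Pr\big\{M(f-\lambda_0)>\tfrac14T\langle(f-\lambda_0)^2Y\rangle+2x\big\}\le e^{-x}.$$

Apply it to all net points with $x$ a large multiple of $m\log n$. Passing from $f$ to its net point changes $M(f)$ by $o_p(1)$, by Lemma 3.2. It changes $\langle(f-\lambda_0)^2Y\rangle$ by at most $Cmn^{-22}\langle Y^2\rangle^{1/2}=o_p(1)$. Also $M(\lambda_0)=O_p(\sqrt T)$. Hence, uniformly over $K_T$,

$$G(f)\le C\tau^2-\tfrac12\langle(f-\lambda_0)^2Y\rangle+o_p(1).$$

Fixed polynomials close to $\lambda_0$ show that $G(\hat\lambda_T)\ge-o_p(1)$. Therefore

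$$\langle(\hat\lambda_T-\lambda_0)^2Y\rangle\le C\tau^2+o_p(1).\tag{3.3}$$

If $\kappa=0$, then (3.3) and the Cauchy–Schwarz inequality give $\langle|\hat\lambda_T-\lambda_0|Y\rangle=o_p(1)$. Lemmas 2.3(ii) and 2.4 prove (i).

Now let $a\equiv1$ and $\kappa>0$. Write $f=\hat\lambda_T$ and $F=\{f=1/m\}$. By (3.3), $\|f\|_2\le R\tau$ w.h.p. for some fixed $R$. Lemma 3.4 gives

$$2M(f)/T\le\tau^2z_f+\|g_f\|_2^2+o_p(\tau^2).$$

Since $B\ge\lambda_0+1$, we have $(f-\lambda_0)^2\ge(f\wedge B-\lambda_0)^2+2g_f+g_f^2$. Thus

$$G(f)\le\langle(\tau^2-\lambda_0^2)\mathbf 1_F\rangle-\langle(f\wedge B-\lambda_0)^2\mathbf 1_{F^c}\rangle-2\langle g_f\rangle+o_p(\tau^2).$$

Comparing this with Lemma 3.5 and using (2.1), we find

$$\big\langle|\tau^2-\lambda_0^2|\,\mathbf 1_{F\triangle\{\lambda_0<\tau\}}\big\rangle+\big\langle(f\wedge B-\lambda_0)^2\mathbf 1_{F^c}\big\rangle+2\langle g_f\rangle=o_p(\tau^2).\tag{3.4}$$

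All three terms are nonnegative. If $\kappa=\infty$, the first gives $\langle\mathbf 1_{F^c}\rangle=o_p(1)$, which is (iii).

In case (ii), the first term shows that $\langle\mathbf 1_{F\triangle\{\lambda_0<\tau_\infty\}}\rangle=o_p(1)$, because $\{\lambda_0=\tau_\infty\}$ is null. Almost everywhere,

$$\big|f-\lambda_0\mathbf 1\{\lambda_0>\tau_\infty\}\big|\le g_f+|f\wedge B-\lambda_0|\mathbf 1_{F^c}+m^{-1}+B\,\mathbf 1_{F\triangle\{\lambda_0<\tau_\infty\}}.$$

By (3.4), the average of the right side over $[0,T]$ is $o_p(1)$. Lemma 2.4 turns this into convergence in the norm (1.3). ∎

**COROLLARY 3.6.** *Assume* (P.1), (P.2) *and $a\equiv1$, and put $\kappa^*=\limsup\,(m\log T)/T$. Every MLE is consistent if $\kappa^*<\frac14\min\lambda_0^2$. No MLE is consistent if $\kappa^*>\frac14\min\lambda_0^2$. In particular, consistency holds for all $\lambda_0$ satisfying* (P.2) *if and only if $m=o(T/\log T)$.*

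*Proof.* In the first case, every sequence of values of $T$ tending to infinity has a subsequence to which Theorem 3.1(i) or (ii) applies, with limit $\lambda_0$.

In the second case, take a sequence along which $(m\log T)/T\to\kappa^*$. The first term of (3.4) shows that $z_{\hat\lambda_T}$ is bounded away from zero w.h.p. It remains to note that

$$\|\hat\lambda_T-\lambda_0\|\ge(\min\lambda_0-1/m)\,z_{\hat\lambda_T}.\qquad∎$$

*Remark 3.7.* The logarithmic loss is caused by clipping before fitting. Suppose that $a\equiv1$ and the period is known. The MLE over the linear space $\mathcal P_m$ is a weighted projection, with mean squared $L^2$ error $o(1)+O(m/T)$. It is consistent whenever $m=o(T)$, and remains so if it is clipped afterwards. For $T/\log T\ll m\ll T$, fitting and then clipping therefore recovers $\lambda_0$, whereas maximizing over (1.4) gives an estimator that tends to zero in measure.
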